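# Optimal acceleration of the multi-block ADMM in smooth cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best linear rate at which a sum of strongly convex blocks with a smooth coupling can be minimized one block at a time. For any number of blocks, the rate of a sweep is given by the root of a scalar equation. It is attained by an explicit ADMM with one penalty parameter per block, and no deterministic method with the same visits does better, whatever its memory and step sizes. The lower bound comes from an exact formula for the minimax error of proximal splitting, valid for every order of the blocks and every number of steps. Among orders fixed in advance, the cyclic one is optimal when the blocks have equal condition numbers. For unequal condition numbers $\kappa_i\ge1$, the optimal number of block updates is of order $(\sum_i\kappa_i^{1/3})^{3/2}\log(1/\varepsilon)$.

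## 1. Introduction

### 1.1 Context

Consider the problem
$$
\min_{x_1,\dots,x_K}\ \sum_{i=1}^K g_i(x_i)+h\Big(\sum_{i=1}^K A_ix_i\Big),\tag{1}
$$
where $g_i$ is strongly convex with modulus $\gamma_i$, and $h$ is convex with a $1/\delta$-Lipschitz gradient. Set
$$
\kappa_i=\frac{\|A_i\|^2}{\gamma_i\delta},\qquad \kappa=\sum_{i=1}^K\kappa_i,\qquad p_i=\frac{\kappa_i}{\kappa+2}.
$$

For $K=1$ this is the *smooth case* of Tan [18], who accelerated the Alternating Direction Method of Multipliers (ADMM) by giving its two minimization steps different penalties. Her best bound on the squared error decreases by the factor $(\sqrt{1+\kappa}-1)/(\sqrt{1+\kappa}+1)$ per iteration. Briceño-Arias and Roldán [3] obtained this factor for the error itself with a two-parameter Peaceman–Rachford method.

Much less is known with three or more functions. The direct Gauss–Seidel extension of the ADMM can diverge [7], and its linear convergence results restrict the penalty or the dual step [10, 12]. The accelerated rate can be recovered by treating all the $g_i$ in parallel in a product space, but then no block uses the new values of the others. To our knowledge, neither the best rate of a sequential sweep nor the best order of the blocks was known, even for three functions.

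### 1.2 Contribution of this paper

We treat two situations. In the *quadratic case*, $h=\|\cdot\|^2/(2\delta)$ and $K\ge2$. By duality, this covers the minimization of a sum of $K$ smooth convex functions with positive total strong convexity (Section 7.2). In the *general case*, $h$ is one more unknown function and must be visited too.

**The optimal rate.** In the quadratic case, for arbitrary $\kappa_i$, the best possible factor on the error per sweep is $\omega=e^{-r}$, where $r$ is the positive root of
$$
r=\sum_{i=1}^K\operatorname{arsinh}(p_i\sinh r).\tag{2}
$$
In the general case, suppose that the blocks form $B$ groups with equal sums of the $\kappa_i$, and that $h$ is visited after each group. Then $r$ is the positive root of
$$
\sinh r=\Big(1+\frac2\kappa\Big)B\tanh\frac rB.\tag{3}
$$
Both rates are attained by an ADMM with block-dependent penalties (Theorem 1), and neither can be improved (Corollary 1).

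**The exact error for every order.** For any sequence of proximal calls, and any coupling by a matrix with positive definite symmetric part, the minimax error is the value of an explicit semidefinite program (Theorem 2). This value is the same for convex functions as for maximal monotone operators.

**The best order.** For equal $\kappa_i$, no order beats the cyclic one. For unequal $\kappa_i\ge1$ and general $h$, visiting block $i$ with frequency of order $\kappa_i^{1/3}$ is optimal up to a universal factor (Theorem 4). This can save a factor of order $K$ over every cyclic method.

The lower bounds concern deterministic methods whose order of visits is fixed in advance, in a dimension that grows linearly with the number of calls.

### 1.3 Structure of the paper

Section 2 introduces a family of weighted energies. Section 3 presents the algorithm and proves its rate. Section 4 establishes the minimax formula, and Section 5 derives the optimality results from it. Section 6 reviews related work and Section 7 gives two applications.

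## 2. The multi-block smooth case

### 2.1 Primal problem

All spaces are finite-dimensional real Hilbert spaces. The functions $g_i:X_i\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous, and the operators $A_i:X_i\to Y$ are nonzero. Put $\ell_i=\delta\kappa_i$ and $\lambda_i=1/\ell_i$.

In the general case, $h^*-\frac\delta2\|\cdot\|^2$ is convex. Define $g_0$ by $g_0^*(-y)=h^*(y)-\frac\delta2\|y\|^2$, so that
$$
h(z)=\min_{x_0\in Y}\Big\{g_0(x_0)+\frac1{2\delta}\|z+x_0\|^2\Big\}.
$$
We regard $g_0$ as block $0$, with $A_0=\mathrm{Id}$ and $\gamma_0=\lambda_0=0$, and we set $I=\{0,\dots,K\}$. In the quadratic case, $I=\{1,\dots,K\}$. In both cases (1) amounts to minimizing
$$
\sum_{i\in I}g_i(x_i)+\frac1{2\delta}\Big\|\sum_{i\in I}A_ix_i\Big\|^2 .
$$

For $\xi\in Y^I$, write $y(\xi)=\delta^{-1}\sum_{i\in I}\xi_i$. The unique solution is characterized by
$$
\xi_i^*=A_ix_i^*,\qquad y^*=y(\xi^*),\qquad -A_i^*y^*\in\partial g_i(x_i^*).\tag{4}
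$$

Real matrices indexed by $I$ act on $Y^I$. For $F\succeq0$ we write $\|\xi\|_F^2=\sum_{i,j}F_{ij}\langle\xi_i,\xi_j\rangle$. The matrix
$$
P=\delta^{-1}\mathbf 1\mathbf 1^T+\operatorname{diag}(\lambda_i)
$$
is positive definite. It defines the primal-dual norm $\|\xi\|_P^2=\delta\|y(\xi)\|^2+\sum_i\lambda_i\|\xi_i\|^2$.

For $0<p<1$, the function $u\mapsto\operatorname{arsinh}(p\sinh u)$ is strictly convex on $[0,\infty)$. Indeed, its derivative is positive and has square $p^2\cosh^2u/(1-p^2+p^2\cosh^2u)$, which increases. The right-hand side of (2), divided by $r$, thus increases from $\sum_ip_i<1$ to $K$, so (2) has exactly one positive root. So does (3), since $\sinh r/(B\tanh(r/B))$ increases from $1$ to $\infty$.

### 2.2 Weighted energies

Given weights $d\in(0,\infty)^I$, define
$$
V_d(\xi)=\sum_{i\in I}d_i\langle\xi_i,(P\xi)_i\rangle=\sum_{i\in I}d_i\langle\xi_i,\ y(\xi)+\lambda_i\xi_i\rangle .
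$$
Let $S_\pm=\sum_{i=1}^Kp_id_i^{\pm1}$. Set $m=1/S_-$ in the quadratic case and $m=d_0$ in the general case. Finally, let
$$
\sigma=2-mS_--\frac{S_+}m,\qquad k_0=\frac{\delta(\kappa+2)}2(1-mS_-),\qquad k_i=\frac{\ell_i}2\Big(\frac m{d_i}-1\Big)\quad(i\ge1).\tag{5}
$$

**Lemma 1.** *We have $\sum_{i\in I}k_i=\delta$ and*
$$
V_d(\xi)=\sum_{i=1}^Kd_i\lambda_i\|\xi_i-k_i\,y(\xi)\|^2+\frac{\delta(\kappa+2)}4\,m\sigma\,\|y(\xi)\|^2.\tag{6}
$$
*Hence $V_d\ge0$ if and only if $\sigma\ge0$, and $V_d$ is positive definite if $\sigma>0$. If $\sigma=0$, then $V_d$ is invariant under the translations $(\xi_j)\mapsto(\xi_j+k_jv)$, $v\in Y$.*

*Proof.* Since $\ell_i=\delta(\kappa+2)p_i$, we have $\sum_{i\ge1}k_i=\delta-k_0$. In the quadratic case $k_0=0$.

Write $y=y(\xi)$ and subtract $m\langle\sum_i\xi_i-\delta y,y\rangle=0$ from $V_d$. The term of index $0$, if present, cancels, and
$$
V_d(\xi)=\sum_{i=1}^K\big(d_i\lambda_i\|\xi_i\|^2-(m-d_i)\langle\xi_i,y\rangle\big)+m\delta\|y\|^2 .
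$$
Completing the squares gives (6), because
$$
2d_i\lambda_ik_i=m-d_i,\qquad d_i\lambda_ik_i^2=\frac{m\ell_i}4\Big(\frac m{d_i}+\frac{d_i}m-2\Big).\tag{7}
$$
The translation by $(k_jv)$ adds $v$ to $y(\xi)$ and preserves every $\xi_i-k_iy(\xi)$. The remaining claims follow. ∎

We call $d$ *admissible* if $\sigma\ge0$ and *critical* if $\sigma=0$. In the quadratic and general cases respectively, admissibility reads
$$
S_+S_-=\sum_{i,j=1}^Kp_ip_j\cosh\log\frac{d_i}{d_j}\le1,\qquad\qquad \sum_{i=1}^Kp_i\cosh\log\frac{d_i}{d_0}\le1.\tag{8}
$$

Both the algorithm and the lower bounds rest on one fact: a visit to block $i$ allows the weight $d_i$ to be raised as far as $d$ stays admissible, and no further.

## 3. Convergence of the accelerated multi-block ADMM

The algorithm stores $z\in Y^I$, the multiplier $y=y(z)$, and weights $d$. With $k$ given by (5), a visit to block $i$ performs
$$
\begin{cases}
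x_i^+=\displaystyle\arg\min_{x}\Big\{g_i(x)+\langle A_ix,y\rangle+\frac1{2k_i}\|A_ix-z_i\|^2\Big\}\\[2mm]
y^+=y+\dfrac1{k_i}\,(A_ix_i^+-z_i)\\[2mm]
z_j^+=z_j+k_j\,(y^+-y)\qquad(j\in I),
\end{cases}\tag{9}
$$
and then increases $d_i$. The order and the weights are as follows.

* **Quadratic case.** Let $r$ solve (2) and put $\theta_i=\operatorname{arsinh}(p_i\sinh r)$. A sweep visits $1,\dots,K$. Initially $d_i=\exp(2\theta_1+\dots+2\theta_{i-1}+\theta_i)$. A visit to block $i$ multiplies $d_i$ by $e^{2r}$.
* **General case.** Split $\{1,\dots,K\}$ into $B$ groups with equal sums of the $\kappa_i$. One can always take $B=1$, and one can take $B=K$ when the $\kappa_i$ are equal. Let $r$ solve (3) and put $\theta=r/B$. A sweep visits the blocks group by group, and visits block $0$ after each group. Initially $d_i=e^{(2b-1)\theta}$ in group $b$, and $d_0=e^{r+\theta}$. A visit multiplies $d_i$ by $e^{2r}$ if $i\ge1$, and by $e^{2\theta}$ if $i=0$.

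**Theorem 1.** *The penalty parameter $k_i$ takes the same value $\tau_i>0$ at every visit to block $i$. In the quadratic case, $\tau_i=\frac{\ell_i}2(e^{r-\theta_i}-1)$. In the general case,*
$$
\tau_i=\frac{\ell_i}2(e^r-1)\quad(i\ge1),\qquad \tau_0=\frac{\delta(\kappa+2)}2\tanh\theta .
$$
*Let $z^0$ be any starting point, $d^0$ the initial weights, and $\omega=e^{-r}$. The points $x_i^+,y^+$ computed at the visit to block $i\ge1$ in sweep $N+1$ satisfy*
$$
2\tau_i\gamma_i\|x_i^+-x_i^*\|^2+\tau_i^2\|y^+-y^*\|^2\le\ell_i\,\omega^{2N}\,V_{d^0}(z^0-\xi^*).
$$

### 3.1 Proof of convergence

#### 3.1.1 The weights stay critical

In the quadratic case, extend $p_i$ and $\theta_i$ periodically and let $s_t=\theta_1+\dots+\theta_t$. By (2), $s_{t+K}=s_t+r$. Just before visit $t$, the block due at time $j\in\{t,\dots,t+K-1\}$ has weight $e^{s_{j-1}+s_j}$. Since $p_j=\sinh\theta_j/\sinh r$,
$$
p_j\,e^{\pm(s_{j-1}+s_j)}=\pm\frac{e^{\pm2s_j}-e^{\pm2s_{j-1}}}{2\sinh r}.
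$$
The sums telescope to $S_\pm=e^{\pm(2s_{t-1}+r)}$, so $\sigma=1-S_+S_-=0$. For the block $i$ visited at time $t$, we get $m/d_i=e^{r-\theta_i}$. This gives $\tau_i$, which is positive because $K\ge2$.

In the general case, consider the beginning of a group, and number the groups cyclically from this one. In group $b$,
$$
\log(d_i/d_0)=(2b-1-B)\theta-\theta .
$$
By (3), the $p_i$ of each group sum to $\tanh\theta/\sinh r$. Moreover $\sum_{b=1}^Be^{\pm(2b-1-B)\theta}=\sinh r/\sinh\theta$. Therefore $S_+/m=e^{-\theta}/\cosh\theta$ and $mS_-=e^\theta/\cosh\theta$, and $\sigma=0$.

A visit within the current group changes $\log(d_i/d_0)$ from $-r$ to $r$. It has the stated penalty, and it preserves equality in (8). When the group is finished, the logarithms take the values $(2b-1-B)\theta+\theta$, $1\le b\le B$. Thus $mS_-=e^{-\theta}/\cosh\theta$, which gives $\tau_0$. The visit to block $0$ subtracts $2\theta$ from all the logarithms, and the next group starts in the same configuration.

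#### 3.1.2 The energy decreases

Since $\sum_jk_j=\delta$, iteration (9) preserves the relation $y=y(z)$. It also gives $z_i^+=A_ix_i^+$ and $-A_i^*y^+\in\partial g_i(x_i^+)$. Put $e=A_ix_i^+-\xi_i^*$ and $\eta=y^+-y^*$. By (4) and the $\gamma_i$-monotonicity of $\partial g_i$,
$$
\langle e,\eta\rangle\le-\gamma_i\|x_i^+-x_i^*\|^2\le-\lambda_i\|e\|^2.\tag{10}
$$
Let $d$ and $d^+$ be the weights before and after the visit. As $d$ is critical, Lemma 1 gives $V_d(z^+-\xi^*)=V_d(z-\xi^*)$. Hence
$$
V_{d^+}(z^+-\xi^*)=V_d(z-\xi^*)+(d_i^+-d_i)\langle e,\eta+\lambda_ie\rangle\le V_d(z-\xi^*).
$$

#### 3.1.3 End of the proof

For $i\ge1$, we have $z_i-k_iy=A_ix_i^+-k_iy^+$. Keeping only the $i$-th square in (6) and using (10), we obtain
$$
V_d(z-\xi^*)\ge d_i\lambda_i\|e-k_i\eta\|^2\ge d_i\lambda_i\big(2k_i\gamma_i\|x_i^+-x_i^*\|^2+k_i^2\|\eta\|^2\big).\tag{11}
$$
The left-hand side is at most $V_{d^0}(z^0-\xi^*)$. At the visit in sweep $N+1$, we have $d_i\ge e^{2Nr}$. ∎

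### 3.2 Implementation

**Cost of a visit.** Keep the running sum $w$ of the vectors $m(y^+-y)$. For $j\ge1$, the vector $z_j-\frac{\ell_j}2(w/d_j-y)$ changes only when block $j$ is visited. Storing it in place of $z_j$ reduces the last line of (9) to a number of vector operations independent of $K$.

**The step on $h$.** For block $0$, (9) reads $y^+=\operatorname{prox}_{\varphi/\tau_0}(y-z_0/\tau_0)$ with $\varphi=h^*-\frac\delta2\|\cdot\|^2$. If $\tau_0>\delta$, this is an ordinary proximal step on $h^*$, of size $1/(\tau_0-\delta)$. By (3), $\tau_0=\delta\kappa\sinh r/(2B)$. Since $r$ increases with $B$, we have $\tau_0\ge\delta\sqrt{1+\kappa}/B$, so $B<\sqrt{1+\kappa}$ is sufficient.

**Avoiding operator inversion.** In the general case one may use a lifting of the kind found in [15]. Let $W_i=(\|A_i\|^2\mathrm{Id}-A_i^*A_i)^{1/2}$. Replace $Y$ by $Y\times X_1\times\dots\times X_K$ and $A_i$ by $x\mapsto(A_ix,0,\dots,W_ix,\dots,0)$, and let $h$ ignore the new components.

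The constants do not change. The new operators are multiples of isometries, so each $x_i$-update becomes a proximal step on $g_i$. If the new components start at zero, the $X_i$-component of each stored vector is $W_i$ applied to a known combination of earlier iterates. Only $W_i^2$ is therefore evaluated. Theorem 1 thus holds without inversions, at the price of more storage.

## 4. The minimax error for an arbitrary order

In this section, $I$ is any set of $n$ indices and $P$ is any real matrix with $P+P^T\succ0$. Given proper convex lower semicontinuous functions $\Psi_i$ on $Y$, let $\xi^*$ be the unique solution of
$$
-(P\xi^*)_i\in\partial\Psi_i(\xi_i^*)\qquad(i\in I).\tag{12}
$$

Fix an *order* $(i_1,\dots,i_T)$, repetitions being allowed. At time $t$, a *method* chooses a point $v_t\in Y$ and a step $\tau>0$ as arbitrary functions of the previous answers, and receives $\operatorname{prox}_{\tau\Psi_{i_t}}(v_t)$. After $T$ calls it returns $\hat\xi\in Y^I$.

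Let $H_i$ be the symmetric matrix of the quadratic form $\xi\mapsto\langle\xi_i,(P\xi)_i\rangle$.

**Theorem 2.** *Let $E\succ0$, $F\succeq0$ and $\dim Y\ge(n+1)(T+2)$. Let $v$ be the infimum of the numbers $\varepsilon$ for which there exist $\alpha_1,\dots,\alpha_T\ge0$ such that*
$$
Q_t:=\varepsilon E+\sum_{s=1}^t\alpha_sH_{i_s}\succeq0\quad(0\le t<T),\qquad Q_T\succeq F.\tag{13}
$$
*Then*
$$
\inf_{\text{methods}}\ \ \sup_{(\Psi_i):\ \|\xi^*\|_E\le1}\ \|\hat\xi-\xi^*\|_F^2=v .
$$
*The upper bound remains true when the $\partial\Psi_i$ are replaced by maximal monotone operators. For every method, there are indicator functions of polytopes for which $\|\xi^*\|_E=1$ and $\|\hat\xi-\xi^*\|_F^2\ge v$.*

### 4.1 Upper bound

**Lemma 2.** *Let $\alpha\ge0$, and suppose that $Q$ and $Q'=Q+\alpha H_i$ are positive definite. From any $z\in Y^I$, one call to block $i$ produces $z'$ such that $\|\xi^*-z'\|_{Q'}\le\|\xi^*-z\|_Q$.*

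*Proof.* Write $e=\xi^*-z$, and $c\cdot e=\sum_jc_je_j$ for $c\in\mathbb R^I$. Let $a$ be the $i$-th basis vector and $b=P^Ta\ne0$. Choose
$$
\tau=\Big(\frac{a^TQ^{-1}a}{b^TQ^{-1}b}\Big)^{1/2},\qquad u=\operatorname{prox}_{\tau\Psi_i}\big(z_i-\tau(Pz)_i\big)-z_i .
$$
Then $-(Pz)_i-u/\tau\in\partial\Psi_i(z_i+u)$. By monotonicity and the $i$-th inclusion in (12),
$$
\langle a\cdot e-u,\ \tau b\cdot e-u\rangle\le0 .
$$
With $c_\pm=(a\pm\tau b)/2$, this reads $\|c_+\cdot e-u\|^2\le\|c_-\cdot e\|^2$. Hence $\Phi(e)\le\|e\|_Q^2$, where
$$
\Phi(\zeta)=\|\zeta\|_Q^2+\frac\alpha\tau\big(\|c_+\cdot\zeta-u\|^2-\|c_-\cdot\zeta\|^2\big).
$$
The function $\Phi$ is known to the method. Its quadratic part is $Q'$, since $\tau H_i=c_+c_+^T-c_-c_-^T$.

The choice of $\tau$ gives $c_+^TQ^{-1}c_-=0$. Testing $Q'\succ0$ on the vector $Q^{-1}c_-$ then shows that $\frac\alpha\tau c_-^TQ^{-1}c_-\le1$, that is, $Q\succeq\frac\alpha\tau c_-c_-^T$. So $\Phi\ge0$ everywhere.

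If $\zeta_0$ minimizes $\Phi$, then $\|e-\zeta_0\|_{Q'}^2=\Phi(e)-\Phi(\zeta_0)\le\|e\|_Q^2$. Take $z'=z+\zeta_0$. ∎

For any $\varepsilon>v$, (13) has a solution with all $Q_t\succ0$. Starting from $z=0$ and applying Lemma 2 $T$ times gives $\|\hat\xi-\xi^*\|_F^2\le\varepsilon\|\xi^*\|_E^2$. Only monotonicity was used.

### 4.2 Lower bound

**Dual certificate.** Program (13) is bounded below by $0$. It is strictly feasible: take all $\alpha_t=1$ and $\varepsilon$ large. By semidefinite duality, there are $\Gamma_0,\dots,\Gamma_T\succeq0$ with
$$
\sum_{s=0}^T\operatorname{tr}(E\Gamma_s)=1,\qquad \sum_{s=t}^T\operatorname{tr}(H_{i_t}\Gamma_s)\le0\quad(1\le t\le T),\qquad \operatorname{tr}(F\Gamma_T)=v.\tag{14}
$$

**The instance.** Let $Z=Z_0\oplus\dots\oplus Z_T$, where each $Z_s$ is a copy of $\mathbb R^n$. Let $\zeta_i\in Z$ have the $i$-th column of $\Gamma_s^{1/2}$ as its component in $Z_s$. Then $\|\zeta\|_E=1$. Denote by $\Pi_t$ the orthogonal projector onto $Z_0\oplus\dots\oplus Z_{t-1}$, and define
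$$
C_i=\operatorname{conv}\big(\{\zeta_i\}\cup\{\Pi_t\zeta_i:\ i_t=i\}\big).
$$

If $i_t=i$, then (14) gives
$$
\langle(P\zeta)_i,\ \zeta_i-\Pi_t\zeta_i\rangle=\sum_{s=t}^T\operatorname{tr}(H_i\Gamma_s)\le0 .
$$
So $-(P\zeta)_i$ is normal to $C_i$ at $\zeta_i$. For any linear isometry $U:Z\to Y$, the solution of (12) for the indicator functions of the sets $UC_i$ is therefore $\xi^*=(U\zeta_i)_i$.

Moreover $\Pi_tC_{i_t}\subset C_{i_t}$, since $\Pi_t\Pi_s=\Pi_{\min(s,t)}$. Applying $\Pi_t$ does not increase the distance to a point in its range. By uniqueness of the nearest point, the projection onto $C_{i_t}$ thus maps the range of $\Pi_t$ into itself.

**Choice of the isometry.** We build $U$ while running the method. When it submits $v_t$, define $U$ on $Z_{t-1}$, with image orthogonal to the earlier images and to $v_1,\dots,v_t$. All later images will also be orthogonal to $v_t$. Hence $U^*v_t$ is already determined and lies in the range of $\Pi_t$. The answer
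$$
\operatorname{proj}_{UC_{i_t}}(v_t)=U\operatorname{proj}_{C_{i_t}}(U^*v_t)
$$
then involves only the part of $U$ already defined.

When the method returns $\hat\xi$, choose $UZ_T$ orthogonal to the earlier images, to all $v_t$ and to all $\hat\xi_i$. This requires at most $n(T+1)+T+n$ dimensions. The components of the vectors $\hat\xi_i-\xi_i^*$ in $UZ_T$ have Gram matrix $\Gamma_T$. Hence $\|\hat\xi-\xi^*\|_F^2\ge\operatorname{tr}(F\Gamma_T)=v$. ∎

## 5. Application: optimal rates in the smooth case

We return to the matrix $P$ of Section 2. The instances of Theorem 2 are instances of (1), with $A_i=\mathrm{Id}$ and with $g_i$ equal to $\frac{\lambda_i}2\|\cdot\|^2$ plus the indicator function of a polytope.

On these instances, each of the following amounts to one projection: an ADMM subproblem with any penalty, a proximal step on $g_i$, $h$ or their conjugates, and a value and gradient of $h$ or of $g_i^*$ ($i\ge1$). The lower bounds below therefore cover all these operations.

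### 5.1 A lower bound for every order

In an order, call *visit* a maximal run of consecutive calls to one block, and let $N_i$ be the number of visits to block $i$. In the general case, call *stretch* a maximal run of calls that avoids block $0$, and let $J$ be the number of stretches. Let $R$ be the positive root of
$$
\sum_{i=1}^KN_i\operatorname{arsinh}\Big(p_i\sinh\frac R{N_i}\Big)=R\qquad\text{(quadratic case)},\tag{15}
$$
$$
\sum_{i=1}^KN_i\,p_i\sinh\frac R{N_i}=J\tanh\frac RJ\qquad\text{(general case)}.\tag{16}
$$
The root exists and is unique, as in Section 2.1: after division by $R$, the left-hand sides increase and the right-hand sides do not. If one of $N_1,\dots,N_K$ vanishes, set $R=0$.

**Theorem 3.** *For every method with this order, in the dimension of Theorem 2, there is an instance with $\xi^*\neq0$ and*
$$
\|\hat\xi-\xi^*\|_P\ge e^{-R}\|\xi^*\|_P .
$$
*For every nonzero $F\succeq0$, there is likewise an instance with $\|\hat\xi-\xi^*\|_F\ge c\,e^{-R}\|\xi^*\|_P$, where $c>0$ depends only on $F$ and $P$.*

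*Proof.* **A path of weights.** Take a solution of (13) with $E=P$ and $\varepsilon>0$. Since $P=\sum_iH_i$, the matrix $Q_t/\varepsilon$ is that of $V_{d^t}$, where
$$
d_i^t=1+\varepsilon^{-1}\sum_{s\le t,\ i_s=i}\alpha_s .
$$
By Lemma 1, $(d^t)$ is a nondecreasing path of admissible weights starting at $\mathbf 1$. The diagonal entries of $Q_T\succeq F$ give $\varepsilon d_i^TP_{ii}\ge F_{ii}$.

Write $\min_id_i^T=e^{2\varrho}$. For $F=P$, we get $\varepsilon\ge e^{-2\varrho}$. For a general $F$, some $F_{ii}$ is positive, and (8) bounds all the ratios $d_i/d_j$. Thus $\varepsilon\ge c^2e^{-2\varrho}$. By Theorem 2, it remains to prove that $\varrho\le R$. We may assume $\varrho>0$, so that every block is visited.

Replace each $d_i^t$ by $\min(d_i^t,e^{2\varrho})$. This increases no $|\log(d_i/d_j)|$, so the path stays admissible by (8). It now ends at $e^{2\varrho}\mathbf 1$. Write $S_\pm=a\,e^{\pm2\vartheta}$ with $a>0$. Along the path, $\vartheta$ is nondecreasing and goes from $0$ to $\varrho$.

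**Increments.** Consider two points of the path, the later one marked with primes, and put $x=\vartheta'-\vartheta$. Then
$$
(S_+'-S_+)(S_--S_-')=2aa'\cosh2x-a^2-a'^2\le4aa'\sinh^2x.\tag{17}
$$
For a single visit that multiplies $d_i$ by $e^{2u}$, $i\ge1$, the left-hand side equals $4p_i^2\sinh^2u$. For each $i$, the $N_i$ values of $u$ are nonnegative and sum to $\varrho$.

**Quadratic case.** Here $a,a'\le1$, so every visit satisfies $\operatorname{arsinh}(p_i\sinh u)\le x$. Summing over the visits and applying Jensen's inequality gives
$$
\sum_{i=1}^KN_i\operatorname{arsinh}\big(p_i\sinh(\varrho/N_i)\big)\le\varrho .
$$
Therefore $\varrho\le R$.

**General case.** Apply (17) to the two ends of a stretch, along which $d_0$ is constant. Admissibility gives $a\cosh(2\vartheta-\log d_0)\le1$, and the same with primes. Since $\cosh s\cosh s'\ge\cosh^2\frac{s'-s}2$, we obtain $aa'\le1/\cosh^2x$. By the Cauchy–Schwarz inequality,
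$$
\sum_{\text{visits in the stretch}}p_i\sinh u\ \le\ \tfrac12\sqrt{(S_+'-S_+)(S_--S_-')}\ \le\ \tanh x .
$$
The $J$ values of $x$ sum to $\varrho$. By convexity of $\sinh$ and concavity of $\tanh$ on $[0,\infty)$,
$$
\sum_{i=1}^KN_ip_i\sinh(\varrho/N_i)\le J\tanh(\varrho/J).
$$
Again $\varrho\le R$. ∎

**Corollary 1.** *The rate $\omega$ of Theorem 1 is optimal. More precisely, the bounds of Theorem 3 hold with $\omega^N$ in place of $e^{-R}$ in each of the following situations.*

1. *Quadratic case: each block is visited at most $N$ times, in any order.*
2. *General case: each block $i\ge1$ is visited at most $N$ times, and there are at most $NB$ stretches.*
3. *Equal $\kappa_i$: the blocks $1,\dots,K$ receive at most $NK$ visits in total, distributed in any way. In the general case, $\omega$ is taken with $B=K$, and calls to $h$ are not counted.*

*Proof.* For $N_i=N$ and $J=NB$, equations (15) and (16) are (2) and (3) with $R=Nr$. If $\phi$ is convex and $\phi(0)=0$, the function $\nu\mapsto\nu\phi(R/\nu)$ is convex and nonincreasing. Also, $J\tanh(R/J)$ increases with $J$. This gives $R\le Nr$ in the first two situations. In the third, apply Jensen's inequality to $N_1,\dots,N_K$ and use $J\le\sum_{i\ge1}N_i\le NK$. ∎

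### 5.2 Unequal condition numbers

Consider the general case. Let $\mathcal N(\varepsilon)$ be the least number of visits to the blocks $1,\dots,K$ with which some method, of any fixed order, guarantees
$$
\sum_{i=1}^K\gamma_i\|\hat x_i-x_i^*\|^2\le\varepsilon^2\|\xi^*\|_P^2
$$
on all instances, in all dimensions.

**Theorem 4.** *Let $\Lambda=\big(\sum_i\kappa_i^{1/3}\big)^{3/2}$. As $\varepsilon\to0$,*
$$
\frac{\Lambda}{2\sqrt3}\log\frac1\varepsilon-O(1)\ \le\ \mathcal N(\varepsilon)\ \le\ \frac{\Lambda+K}2\log\frac1\varepsilon+O(1).
$$
*The method giving the upper bound solves one ADMM subproblem per visit, and makes at most one call to block $0$ between two visits.*

If all $\kappa_i\ge1$, then $K\le\Lambda$, and the two bounds agree up to a universal factor.

*Proof.* **Lower bound.** Theorem 3 with $F=\operatorname{diag}(\lambda_i)$ forces $R\ge\log(c/\varepsilon)$. Inserting $\sinh u\ge u+u^3/6$ and $\tanh u\le u$ in (16) gives $\sum_i\kappa_i/N_i^2\le12/R^2$. By Hölder's inequality,
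$$
\sum_{i=1}^K\kappa_i^{1/3}\le\Big(\sum_{i=1}^K\frac{\kappa_i}{N_i^2}\Big)^{1/3}\Big(\sum_{i=1}^KN_i\Big)^{2/3}.
$$
Hence $\sum_{i\ge1}N_i\ge\Lambda R/\sqrt{12}$.

**Upper bound.** Put $s_i=\kappa_i^{-1/3}(\sum_j\kappa_j^{1/3})^{-1/2}$ and $\beta_i=2s_i/(1+s_i)$. Since $\sinh u<u/(1-u)$ for $0<u<1$,
$$
\sum_i\kappa_i\sinh^2\frac{\beta_i}2<\sum_i\kappa_is_i^2=1,\qquad\text{that is,}\qquad\sum_ip_i\cosh\beta_i<1 .
$$

Start from $z=0$ and $d=\mathbf 1$, and let $\log d_0$ increase from $0$ to $2\varrho$. Whenever $\log d_0$ reaches $\log d_i+\beta_i$, visit block $i$ and multiply $d_i$ by $e^{2\beta_i}$. Then $|\log(d_i/d_0)|\le\beta_i$ at all times, so $\sigma>0$ and $V_d$ is positive definite. We maintain the bound $V_d(z-\xi^*)\le\|\xi^*\|_P^2$.

The increase of $d_0$ between two visits is handled by one call to block $0$, using Lemma 2 with $\Psi_0=g_0$.

At a visit to $i\ge1$, we have $k_i>0$, and the new weight is $d_i'=m^2/d_i$. Let $k_i'$ be the new value of $k_i$. Compute $x_i^+$ and $y^+$ from the first two lines of (9). Replace $z_i$ by $A_ix_i^+-k_i'(y^+-y)$, and adjust $z_0$ so that $y(z)$ is unchanged.

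Since $\sigma$ is unchanged as well, only the $i$-th square in (6) changes. With the notation of (10), and by (7), its variation is
$$
d_i'\lambda_i\|e-k_i'\eta\|^2-d_i\lambda_i\|e-k_i\eta\|^2=(d_i'-d_i)\langle e,\eta+\lambda_ie\rangle\le0 .
$$

Inequality (11) still holds. For $\varrho$ large, every block is visited, and $\log d_i\ge2\varrho-3\beta_i$ just before its last visit. The last iterates therefore have the required accuracy for some $\varrho=\log(1/\varepsilon)+O(1)$. Block $i$ is visited at most $\varrho/\beta_i+\frac12$ times, and $\sum_i1/\beta_i=(\Lambda+K)/2$. ∎

By Corollary 1, a cyclic method needs at least $(K/r)\log(1/\varepsilon)-O(1)$ visits, and $K/r$ is of order $K\sqrt\kappa$ for $\kappa\ge1$. We always have $\Lambda\le K\sqrt\kappa$, and $\Lambda/\sqrt\kappa\to1$ when a single $\kappa_i$ tends to infinity. The gain can thus be of order $K$.

### 5.3 Theoretical rate comparison

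Let $\kappa\to\infty$ with the ratios $\kappa_i/\kappa$ fixed. Expanding (2) and (3) to third order gives, respectively,
$$
r\sim\sqrt{\frac{12}{\kappa\big(1-\sum_i(\kappa_i/\kappa)^3\big)}},\qquad r\sim\sqrt{\frac{12}{\kappa(1+2/B^2)}} .
$$
The table gives the constant $C$ such that the error bound decreases by a factor $1-(C+o(1))/\sqrt\kappa$ per sweep. The first three methods treat $(x_1,\dots,x_K)$ as a single block, whose condition number is $\kappa$ in the worst case.

| Method | $C$ |
|---|---|
| Accelerated ADMM and overrelaxed PDHG [18] | $1$ |
| Optimal proximal gradient method [19] | $1$ |
| Two-parameter Peaceman–Rachford method [3] | $2$ |
| Algorithm (9), general $h$ visited $B$ times | $2\sqrt3\,B/\sqrt{B^2+2}$ |
| Algorithm (9), quadratic $h$, $K$ equal blocks | $2\sqrt3\,K/\sqrt{K^2-1}$ |

For $B=1$, equation (3) becomes $\cosh r=1+2/\kappa$, which is exactly the rate of [3]. So when $h$ is visited once per sweep, as in the direct extension of the ADMM, sequential updates bring no gain in the worst case. A gain appears as soon as $h$ is visited between groups of blocks.

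## 6. Relations with other methods

### 6.1 Two-block methods

Unequal penalties for the two steps of the ADMM are the acceleration device of [18]. Sharp rates for Peaceman–Rachford-type methods with two parameters are obtained in [3, 4]. With two unknown functions ($K=1$ in the general case, or $K=2$ in the quadratic case), the rate of Theorem 1 is that of [3]. The novelty of Theorem 1 lies in three or more functions.

### 6.2 Multi-block ADMM and resolvent splitting

Convergence of the multi-block ADMM can be restored by a correction step [9], or by dualizing resolvent splittings for several operators [17, 13, 6]. Bassett and Barkley [2] design such splittings numerically within a parametrized family. These methods apply without strong convexity. Our results use the smooth-case constants, and prove optimality over all methods rather than within a family.

### 6.3 Lower bounds

For finite sums with equal constants, Woodworth and Srebro [20] proved that deterministic methods need on the order of $K\sqrt\kappa\log(1/\varepsilon)$ proximal calls. Their bound allows the order to be chosen adaptively, but it does not identify the rate. A related bound on parallel rounds is in [1]. Random orders are faster when $K$ is large [20] and are outside our model.

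The construction of the isometry in Section 4.2 is the resisting-oracle technique of Nemirovski and Yudin [14]. Semidefinite programs and their duals were used by Drori and Taylor [8] to obtain exact bounds for a gradient oracle, and in [16] to analyze given splitting methods. Lemma 2 merges two quadratic localizations of the solution, in the spirit of geometric descent [5]. Calling two terms at different frequencies is the idea of gradient sliding [11].

## 7. Applications

### 7.1 Three blocks

In the quadratic case with $K=3$ and equal constants, (2) gives $\sinh^2\theta=3/(2\kappa)$ for $\theta=r/3$. The optimal rate is
$$
\omega=\Big(\sqrt{1+\tfrac3{2\kappa}}-\sqrt{\tfrac3{2\kappa}}\Big)^3 .
$$
In (9), the penalty is $\frac{\ell_1}2(e^{2\theta}-1)$. A visit to block $i$ sets $z_i^+=A_ix_i^+$, leaves the next block unchanged, and subtracts $e^{-2\theta}(A_ix_i^+-z_i)$ from the variable $z_j$ of the previous block. For $\kappa=100$, we get $\omega\approx0.693$, against $0.819$ for the two-block rate.

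### 7.2 Finite sums

Consider $\min_y\sum_{i=1}^Kf_i(y)$ with $K\ge2$. Here $f_i$ is $\mu_i$-strongly convex with an $L_i$-Lipschitz gradient, $0\le\mu_i<L_i$, and $\delta=\sum_i\mu_i>0$.

Put $\varphi_i=f_i-\frac{\mu_i}2\|\cdot\|^2$, $g_i=\varphi_i^*$ and $A_i=-\mathrm{Id}$. This is the quadratic case with $\ell_i=L_i-\mu_i$, and $y^*$ is the minimizer of the sum. Theorem 1 and Corollary 1 (with $F=\mathbf 1\mathbf 1^T$) show that the optimal rate per pass is $e^{-r}$, where
$$
r=\sum_{i=1}^K\operatorname{arsinh}\Big(\frac{L_i-\mu_i}{\sum_j(L_j+\mu_j)}\,\sinh r\Big).
$$
This rate does not depend on how the functions are arranged in the cycle.

A visit computes $y^+=\operatorname{prox}_{\varphi_i/\tau_i}(y-z_i/\tau_i)$, which is an ordinary proximal step on $f_i$ whenever $\tau_i>\mu_i$. That inequality holds if all the ratios $\mu_i/L_i$ are equal. Indeed, the visited block has the strictly smallest weight, so $\tau_i/\ell_i$ exceeds the weighted mean $\sum_jk_j/\sum_j\ell_j=\mu_i/\ell_i$.

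In particular, for common constants $(\mu,L)$, the best rate per proximal call over all fixed orders is $e^{-\theta}$, where
$$
\frac{\sinh K\theta}{K\sinh\theta}=\frac{L+\mu}{L-\mu}.
$$

## 8. Conclusion

The minimax error of proximal splitting is governed by how fast a vector of weights can grow, one coordinate at a time, while a quadratic form stays nonnegative. In the smooth case, this yields the optimal rate of a Gauss–Seidel sweep, an ADMM that attains it, and the right visiting frequencies for unequal blocks.

Two questions remain open. For general $h$ and groups of unequal total condition number, Theorem 2 gives the exact error, but we have no closed form for the rate. We also do not know whether a deterministic method can beat these rates by choosing its order from the answers it receives.
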